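# How Many Neurons Must Be Recorded? A Threshold for Non-parametric Causal Connectomics in Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrecorded neurons create dependence between recorded neurons that are not connected. We determine how many neurons must be recorded for the connections among them to be identifiable without a parametric model. The setting is a stationary, faithful, first-order structural causal model without concurrent effects, in which each of $N$ neurons depends on its own past and on $d$ randomly chosen others. For fixed $d\ge3$, the critical number has order $(N^d\log N)^{1/(d+1)}$, a vanishing fraction of the network. Above a constant multiple of this number, an algorithm with a conditional independence oracle recovers all connections among the recorded neurons, with probability tending to one over the wiring. Well below it, with at least $\sqrt N$ neurons recorded, there are faithful models for which no method locates more than a vanishing fraction of these connections, even from the exact law of the recording. We also give bounds for growing $d$. For fixed $d$ and a class of binary excitatory networks with random mechanisms, we show that polynomial recording length and computation suffice above the threshold.

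## 1 Introduction

The causal functional connectome records which neurons directly influence which others. It has to be estimated from a small part of a circuit, and the unrecorded part supplies common input that can resemble a direct connection [3, 4].

Biswas, Sripada and Mukherjee [1] proposed the CITS algorithm for estimating it in a non-parametric structural causal model (SCM). CITS deletes a candidate edge when some set of recent variables makes its endpoints conditionally independent. They also suggested that hidden confounders cause no spurious edges if the dynamics are first order and have no concurrent effects. A version of this statement is Corollary 1 of [2].

When these assumptions refer to the whole network, the suggestion fails. A hidden neuron with memory that drives two recorded neurons already produces a spurious edge. The question behind it remains: under these assumptions, how much of a network must be recorded before *any* method can find the connections?

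We answer this for random networks in which every neuron has $d$ inputs and depends on its own past. The answer is governed by the recorded neurons whose inputs all happen to be recorded, which we call *anchors*. An anchor can be recognised within the three time slices that CITS uses. Its noise then acts as a randomised stimulation, and the first lag at which this stimulation reaches another neuron is their distance in the full network.

For fixed $d$, order $\log N$ anchors suffice to recover every connection among the recorded neurons from these distances. The converse rests on showing that, in a densely confounded network, nothing beyond the anchors, their inputs and these distances can be identified. Just above the threshold, our algorithm is exact while the oracle version of CITS returns an almost complete graph. Earlier work is reviewed in Section 4.1.

## 2 Results

### 2.1 Partially recorded time series structural causal model

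A *network* $G$ is a finite set $V$ of neurons with parent sets $\mathrm{pa}(v)\subseteq V\setminus\{v\}$. Put $\mathrm{pa}[v]=\mathrm{pa}(v)\cup\{v\}$. The unrolled graph has an edge $(u,t-1)\to(v,t)$ for each $u\in\mathrm{pa}[v]$ and $t\in\mathbb Z$. We write $\mathrm{dist}(u,v)\in\{0,1,\dots,\infty\}$ for the length of a shortest directed path from $u$ to $v$ in $G$.

A *model* on $G$ is a stationary process satisfying
$$X_{v,t}=f_v(X_{\mathrm{pa}[v],t-1},\epsilon_{v,t}).\tag{1}$$
The $f_v$ are arbitrary Borel functions. The noises are jointly independent and identically distributed in $t$, and those at times $\ge t$ are independent of the process before $t$. Variables take values in standard Borel spaces, so they can be coded as real numbers.

A set $R\subseteq V$ is *recorded* and the other neurons are *hidden*. The *recorded law* is the law of $(X_{R,t})_{t\in\mathbb Z}$. The target is
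$$E_R=\{(u,v)\in R^2:u\in\mathrm{pa}(v)\}.$$
A model is *faithful* if two recorded variables are conditionally independent given finitely many others only when they are d-separated by them in the unrolled graph.

**Definition 2.1.** An *anchor* is a neuron $w$ with $\mathrm{pa}[w]\subseteq R$. The *anchor table* $\mathcal T(G)$ consists of the set $A$ of anchors, their parent sets, and the numbers $\mathrm{dist}(w,v)$ for $w\in A$, $v\in R$.

**Definition 2.2.** A network is *densely confounded* if both of the following hold:

1. No anchor is a parent of another anchor.
2. Some hidden neuron $z$ reaches every $v\in R\setminus A$ by a directed path whose vertices other than $v$ are hidden.

### 2.2 Model properties that determine what can be inferred

**Lemma 2.1.** *In a faithful model, let $u,v,w\in R$ with $u,v\ne w$.*

1. *$w$ is an anchor if and only if $X_{w,t}\perp X_{w,t-2}\mid X_{R,t-1}$.*
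2. *If $w$ is an anchor, then $u\notin\mathrm{pa}(w)$ if and only if $X_{w,t}\perp X_{u,t-1}\mid X_{R\setminus\{u\},t-1}$.*
3. *If $w$ is an anchor and $k\ge0$, then $\mathrm{dist}(w,v)>k$ if and only if $X_{w,t}\perp X_{v,t+k}\mid X_{\mathrm{pa}[w],t-1}$.*

Thus the recorded law determines the anchor table. Among densely confounded networks, no further feature is identifiable.

**Theorem 2.1.** *Let $G_1,\dots,G_r$ be densely confounded networks with the same recorded set. They admit faithful models with a common recorded law if and only if their anchor tables coincide. These models can be chosen ergodic, and faithful on the hidden variables as well.*

The proofs are in Appendices A.1 and A.2. The theorem concerns the entire law, so it also limits methods that use information other than conditional independence.

### 2.3 Inference from data: the anchor algorithm

#### 2.3.1 Oracle version

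> **Algorithm 1.** Input: $R$, a maximal lag $L$, and a conditional independence oracle.
>
> 1. Find the anchors and their parents by Lemma 2.1(1) and (2).
> 2. Find $D(w,v)=\min\{\mathrm{dist}(w,v),L+1\}$ for $w\in A$, $v\in R$ by Lemma 2.1(3).
> 3. Output all pairs $(u,v)$ of distinct recorded neurons such that $D(w,v)\le D(w,u)+1$ for every $w\in A$.

By the triangle inequality, the output contains $E_R$ in every network and every faithful model.

In the *random network*, $V=\{1,\dots,N\}$, $R=\{1,\dots,n\}$, and the sets $\mathrm{pa}(v)$ are independent uniform $d$-subsets of $V\setminus\{v\}$. Put
$$\alpha=\prod_{i=1}^d\frac{n-i}{N-i},\qquad\lambda=n\alpha,\qquad m=\frac{dn(n-1)}{N-1}.$$
Here $\lambda$ is the expected number of anchors and $m=\mathbb E|E_R|$. Limits are as $N\to\infty$, and $n,d$ may depend on $N$.

**Theorem 2.2.** *Let $3\le d\le N^{1/40}$ and $n\ge\sqrt N$.*

**(a)** *If $\lambda\ge3600\,d^2\log N$ and $L\ge\log_dN$, then with probability tending to one, Algorithm 1 outputs exactly $E_R$ for every faithful model on the network.*

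**(b)** *One can assign a faithful model to each network so that the following holds. Every estimator $\hat E$ that is given the exact recorded law and lists at most $N^{1/4}m$ pairs satisfies*
$$\mathbb E|\hat E\cap E_R|\le\Big(\frac{600\lambda}{\log N}+o(1)\Big)m.$$

**(c)** *If $\lambda\le N^{1/10}$, then with probability tending to one, oracle CITS with any finite conditioning window retains $(1-o(1))n^2$ edges in every faithful model.*

The proof is in Appendix A.4. Evaluating $\lambda$ locates the transition between (a) and (b).

| In-degree | Transition |
|---|---|
| $d\ge3$ fixed | $n$ of order $(N^d\log N)^{1/(d+1)}$ |
| $d\sim a\log N$ | recorded fraction $e^{-1/a}$ |
| $\log N\ll d=N^{o(1)}$ | hidden fraction $(1+o(1))(\log N)/d$ |

#### 2.3.2 Sample version

The distances are measured along paths of length about $\log_dN$. A signal that loses a constant factor at each step is then only polynomially small. We make this precise for spiking networks, without assuming faithfulness.

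Let $X_{v,t}\in\{-1,1\}$. Every binary mechanism can be written as
$$\mathbb E[X_{v,t}\mid X_{V,t-1}]=\sum_{I\subseteq\mathrm{pa}[v]}\theta_{v,I}\prod_{u\in I}X_{u,t-1}.\tag{2}$$
Order each $\mathrm{pa}[v]$ by a fixed rule. Let $\Theta\subset\mathbb R^{2^{d+1}}$ be compact and convex with nonempty interior. Assume that throughout $\Theta$ we have $\sum_I|\theta_I|<1$ and that (2) is strictly increasing in each argument.

**Theorem 2.3.** *Fix $d\ge3$ and such a set $\Theta$. Draw the random network, and draw the mechanisms independently and uniformly from $\Theta$. Suppose $\lambda\ge3600\,d^2\log N$. There are a constant $K=K(d,\Theta)$ and a polynomial-time algorithm that recovers $E_R$ from one stationary recording of length $N^K$, with probability tending to one.*

The algorithm and the proof are in Appendix A.5.

## 3 Discussion

First-order dynamics without concurrent effects do give protection against hidden neurons, although CITS does not exploit it. Under these assumptions, influence crosses exactly one edge per step. The timing of an anchor's influence therefore measures paths through neurons that are never seen. One might instead assume that the *recorded* process is first-order Markov. By Lemma 2.1(1), in our setting this amounts to assuming that there is no hidden input.

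The practical message depends on the in-degree. With few inputs per neuron, a vanishing fraction of the network is enough. With many inputs, as in the last row of the table, almost the whole network is needed. In that regime, a method that succeeds on a small recording must use more than stationarity, faithfulness and (1).

The results have several limits. Exact recovery uses the randomness of the wiring, and Theorem 2.1 shows that some assumption on the wiring is needed. The lower bound uses hidden neurons with unrestricted state spaces and mechanisms, which (1) permits, so narrower model classes may need fewer recorded neurons. For growing $d$, the two bounds on $\lambda$ differ by a factor of order $d^2$. The constants are not optimised, and the exponent in Theorem 2.3 is not claimed to be practical.

## 4 Methods

### 4.1 Causal inference with hidden time series - Review

Constraint-based methods that allow hidden variables return an equivalence class of ancestral graphs [5, 6]. High-dimensional guarantees for such methods assume that this graph is sparse or has small local separators [7, 8]. Near our threshold it is almost complete. Non-parametric recovery is known for polytrees with hidden nodes [9].

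For linear models, Geiger et al. [10] identify the recorded coefficients from non-Gaussian noise when there are at most as many hidden series as recorded ones. Salehkaleybar et al. [11] work under restrictions on the hidden subnetwork, and Simeon [12] studies pooled partial recordings. The closest results on random networks are those of Matta, Santos and Sayed [13, 14], who recover a partially observed Erdős–Rényi graph under linear dynamics with symmetric weights. We know of no earlier threshold for arbitrary mechanisms with a recurrent hidden network.

Several ingredients are borrowed:

- Boyen, Friedman and Koller [15] use failure of the Markov property to detect hidden variables.
- Following an innovation through time is the idea of impulse response analysis [16].
- Step 3 of Algorithm 1 is a directed form of the landmark rule of Mathieu and Zhou [17] for reconstructing random regular graphs from distance queries.
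- Letting a hidden variable carry the noise of other variables is standard [18]. We combine this with the one-time pad [19] to pass information invisibly through recorded neurons. A related phenomenon is that instrument validity cannot be tested with continuous treatments [20].

### 4.2 Estimates behind the mathematical guarantee

Throughout, $3\le d\le N^{1/40}$ and $N$ is large. Let $\ell$ be the largest integer with $d^{\ell+1}\le N/200$, so that $d^\ell>N/(200d^2)$. Let $B_r(v)=\{x:\mathrm{dist}(x,v)\le r\}$, and note that $|B_r(v)|\le\frac32d^r$. The following lemmas are proved in Appendix A.3.

**Lemma 4.1.** *Fix $u\ne v$ and condition on $u\notin\mathrm{pa}(v)$. The set*
$$U=\{w:\mathrm{dist}(w,u)=\ell,\ \mathrm{dist}(w,v)\ge\ell+2\}$$
*can be found without revealing the parent sets of its elements, and $|U|\ge N/(1200d^2)$ with probability $1-o(N^{-2})$. The same bound holds for $|B_\ell(u)|$ without conditioning.*

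**Lemma 4.2.** *Put $c(j)=|j-\ell|$ for finite $j$, and $c(\infty)=0$. For each $v$,*
$$\mathbb E\sum_{x\in V}c(\mathrm{dist}(x,v))\le21N.$$

**Lemma 4.3.** *If $n\ge\sqrt N$ and $\lambda\le N^{1/10}$, the random network is densely confounded with probability tending to one.*

## A Proofs of the Main Results

### A.1 Proof of Lemma 2.1

If $w$ is an anchor, $X_{w,t}$ is a function of recorded variables at time $t-1$ and a noise independent of the past. This gives the independences in (1) and (2).

If $w$ has a hidden parent $x$, the path
$$(w,t)\leftarrow(x,t-1)\leftarrow(x,t-2)\leftarrow(x,t-3)\to(w,t-2)$$
is open given any set of other recorded variables. If $u\in\mathrm{pa}(w)$, the two variables in (2) are adjacent. Faithfulness gives dependence in both cases.

For (3), suppose $\mathrm{dist}(w,v)>k$. Then $X_{v,t+k}$ is a function of $X_{V,t-1}$ and of noises at times $\ge t$ other than $\epsilon_{w,t}$. These are jointly independent of $\epsilon_{w,t}$, which gives the independence. If $\mathrm{dist}(w,v)\le k$, a shortest path padded with self-edges leads from $(w,t)$ to $(v,t+k)$. It avoids time $t-1$, so it is open. ∎

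### A.2 Proof of Theorem 2.1

The *product* of countably many models on one network runs them independently and gives each neuron the tuple of its values. A conditional independence in a product holds in every factor, because the other factors do not affect that factor's conditional laws. Hence a product is faithful as soon as one factor is.

**Lemma A.1.** *Every network has a model that is faithful on all its variables and has the following property. For every $A\subseteq V$ and $v\notin A$, the variable $X_{v,t}$ is a time-invariant Borel function of $(\epsilon_{x,s}:x\notin A,\ s\le t)$ and of*
$$K_{v,t}=(X_{w,s}:w\in A,\ s\le t-\mathrm{dist}(w,v)).$$

*Proof.* Fix nodes $a,b$ of the unrolled graph that are d-connected given a finite set $S$. Let $H$ be the finite subgraph formed by an open path between them, together with a directed path from each of its colliders to $S$. Every node of $H$ is an ancestor in $H$ of $Q=\{a,b\}\cup(S\cap H)$. Shift time so that $H$ lies in the slices $1,\dots,J$.

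Every finite directed acyclic graph carries a faithful finite-valued Bayesian network [21]. Choose one on $H$. In it, $a$ and $b$ are dependent given $S\cap H$.

We embed this Bayesian network in a time-invariant model. The noise at $(v,t)$ consists of a uniform label $j\in\{1,\dots,J\}$ and an independent uniform variable. Suppose that $(v,j)\in H$, and that for each parent $(u,j-1)$ of $(v,j)$ in $H$, the value $X_{u,t-1}$ has the form $(j-1,y_u)$. Then $X_{v,t}=(j,y)$, where $y$ is drawn from the conditional law of node $(v,j)$ given the $y_u$. Otherwise $X_{v,t}=*$.

Evaluating this rule recursively only follows decreasing labels, so it stops within $J$ steps and defines a stationary model. The recursion can read the value of any node in $A\times\mathbb Z$ that it meets, instead of expanding that node. This gives the stated functional property.

Let $\mathcal E$ be the event that each node of $Q$ outputs its own time as its label. Equivalently, each node of $H$ draws its own time as its label, so $\mathbb P(\mathcal E)>0$. Given $\mathcal E$, the values on $H$ follow the chosen Bayesian network.

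A node outside $H$ never outputs its own time as its label. The difference between label and time is constant along the recursion. So, on $\mathcal E$, the values on $S\setminus H$ depend only on the labels and on uniform variables outside $H$. Therefore $X_a$ and $X_b$ are dependent given $X_S$ and $\mathcal E$.

The event $\mathcal E$ is an intersection of three events, concerning $X_a$, $X_b$ and $X_S$ separately. Conditioning on it would preserve $X_a\perp X_b\mid X_S$, so this independence fails. Finally, take the product over the countably many triples $(a,b,S)$. ∎

**Lemma A.2.** *Let $G,G'$ be densely confounded with the same recorded set and anchor table, and let $X$ be the model of Lemma A.1 on $G$. There is a model on $G'$ with recorded process $Y=(X_R,C)$, where $C$ is independent of $X$ and has a law depending only on the table.*

*Proof.* Let $\xi_{v,t}$, for $v\in R\setminus A$, be independent uniform variables on $[0,1)$, independent of $X$. Fix Borel injections $\iota_v$ from the state space of $K_{v,t}$ into $[0,1)$, with histories indexed by age. Define
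$$C_{v,t}=\xi_{v,t}+\iota_v(K_{v,t})\bmod1\quad(v\in R\setminus A),\qquad C_{w,t}=(C_{u,t-1})_{u\in\mathrm{pa}(w)}\quad(w\in A).$$
No parent of an anchor is an anchor, so $C$ is well defined. Given $X$, the variables in the first family are independent and uniform. This proves the claims about the law of $C$. It remains to generate $Y_{v,t}=(X_{v,t},C_{v,t})$ by equations of the form (1) on $G'$.

*Hidden neurons.* Let the packet $\Omega_s$ contain all $\epsilon_{x,s}$ with $x\in V(G)\setminus A$ and all $\xi_{v,s}$. Let $N'=|V(G')|$. The neuron $z$ of Definition 2.2 for $G'$ draws $\Omega_{t+N'}$ as its noise at time $t$.

Every hidden neuron stores, indexed by age, all packets and recorded outputs that have reached it directly or through hidden neurons. It updates this store from its own previous state and those of its parents. Paths have length less than $N'$, so at time $t$ each $v\in R\setminus A$ can read every $\Omega_s$ with $s\le t$ from a hidden parent. It can therefore decode any $C_{u,s}$ that it receives.

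*Anchors.* An anchor has the same parents in both networks. It uses its original mechanism and noise for $X_{w,t}$, and forms $C_{w,t}$ by copying.

*Other recorded neurons.* A neuron $v\in R\setminus A$ recovers $K_{v,t-1}$ from its own previous output. To obtain $K_{v,t}$ it needs $X_{w,t-\mathrm{dist}(w,v)}$ for each anchor $w$ at finite distance.

Take a shortest path from $w$ to $v$ in $G'$. Let $u$ be its last recorded vertex before $v$, and let $j=\mathrm{dist}(u,v)$ in $G'$. Then $v$ receives $Y_{u,t-j}$, and there are three cases.

- If $u=w$, this output contains the required value.
- If $u$ is not an anchor, decoding gives $K_{u,t-j}$, which contains it.
- If $u$ is an anchor other than $w$, its predecessor $u'$ on the path lies in $R\setminus A$. Then $C_{u,t-j}$ contains $C_{u',t-j-1}$, and decoding gives $K_{u',t-j-1}$, which contains it.

Distances from anchors to recorded neurons agree in $G$ and $G'$. By Lemma A.1, $v$ can now compute $X_{v,t}$, and then $C_{v,t}$. All states are time-invariant functions of the noises drawn so far, so this is a model on $G'$. ∎

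*Proof of the theorem.* Necessity is Lemma 2.1. For sufficiency, let $X^i$ be the model of Lemma A.1 on $G_i$. On $G_i$, take the product of $X^i$ with the simulations of all $X^j$, $j\ne i$, given by Lemma A.2.

This model is faithful on all variables, because its factor $X^i$ is. It is ergodic, being a time-invariant function of an i.i.d. sequence. After reordering coordinates, its recorded process consists of $X^1_R,\dots,X^r_R$ and $r-1$ copies of $C$, all independent. This law does not depend on $i$. ∎

### A.3 Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** Put $W_r=B_r(u)\cup B_{r+1}(v)$, with $W_{-1}=\{v\}$. Define $U_r$ like $U$, with $r$ in place of $\ell$. Then $U_0=\{u\}$ and $U_r\subseteq W_r\setminus W_{r-1}$.

First reveal $\mathrm{pa}(v)$. At step $r=0,\dots,\ell-1$, reveal the parents of $W_r\setminus W_{r-1}$ one at a time, treating $U_r$ last. The previously unseen vertices found from $U_r$ are exactly $U_{r+1}$. The parents of $U_\ell=U$ are never revealed.

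Let $Z_r$ count the draws from $U_r$ that hit a vertex already seen. Then $|U_{r+1}|=d|U_r|-Z_r$, so
$$\frac{|U|}{d^\ell}=1-\sum_{r<\ell}\frac{Z_r}{d^{r+1}}.$$
At step $r$ there are at most $d^{r+1}$ draws from $U_r$. Since $|W_{r+1}|\le2d^{r+2}$, each hits a seen vertex with conditional probability at most $3d^{r+2}/N$.

The steps with $d^{r+1}\le N^{1/10}$ involve $O(N^{1/10})$ such draws, each hitting with probability $O(N^{-7/8})$. Three or more hits have probability $O(N^{-93/40})$. So, outside this event, these steps contribute at most $2/d\le2/3$ to the sum.

For the later steps, use the binomial bound $\mathbb P(Z\ge y)\le2^{-y}$ for $y\ge6\mathbb EZ$. With probability $1-o(N^{-2})$, all of them satisfy $Z_r\le18d^{2r+3}/N+5\log N$. They then contribute at most $27d^{\ell+1}/N+o(1)\le0.135+o(1)$.

Hence $|U|\ge d^\ell/6\ge N/(1200d^2)$. For $B_\ell(u)$, run the same argument with $v$ omitted. ∎

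**Proof of Lemma 4.2.** Write $B_r=B_r(v)$, $F_r=B_r\setminus B_{r-1}$ and $y_r=|B_r|/N$, and reveal the layers in order. Distances below $\ell$ contribute $\sum_{r<\ell}|B_r|\le d^\ell\le N/600$.

When the parents of $F_r$ are revealed, each unseen vertex stays unseen with probability at most $e^{-d|F_r|/N}$. Changing one parent set changes the number of unseen vertices by at most $d$. The bounded differences inequality gives
$$1-y_{r+1}\le(1-y_r)e^{-d|F_r|/N}+N^{-1/3},$$
except with probability $\exp(-2N^{1/3}/d^2)$. Iterate this and apply Lemma 4.1. With probability $1-o(N^{-2})$,
$$y_\ell\ge\frac1{1200d^2},\qquad y_{r+1}\ge1-e^{-dy_r}-N^{-1/4}\quad(r\le\ell+17).$$

For $r\ge\ell$, as long as $dy_r\le1$, this implies $y_{r+1}\ge0.6\,dy_r\ge\sqrt d\,y_r$. Since $d^7>1200$, we get $dy_{\ell+16}>1$, and then $y_{\ell+17}\ge0.63$. As $de^{-0.63d}<0.46$ for $d\ge3$, one more step gives
$$\frac{d\,(N-|B_{\ell+18}|)}{N-1}\le\frac12.\tag{3}$$

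Once (3) holds, each further layer has conditional expected size at most half that of the preceding one. Distances above $\ell$ then contribute at most $18N+N\sum_jj2^{-j}=20N$ in expectation. The whole sum never exceeds $N^2$, so failure of (3) contributes $o(1)$. ∎

**Proof of Lemma 4.3.** We have $\alpha\le N^{-2/5}$. The expected number of edges between anchors is $\lambda d\alpha=o(1)$, which gives condition 1.

Let $h=N-n$ and $\mu=dh/N$. Passing to subsequences, assume that either $n/N\to0$ or $n/N$ is bounded away from zero. In the second case $\log(1/\alpha)=O(\mu)$, so $\mu\to\infty$. In both cases $\mu\ge2.5$ eventually, and $h\to\infty$.

Call a set of hidden neurons *closed* if it contains all hidden parents of its members. A given set of size $yh$, with $0.4\le y\le0.7$, is closed with probability at most
$$\big(1-(1-y)h/N\big)^{dyh}.$$
In the first case this is at most $(y+o(1))^{3yh}\le e^{-0.74h}$. In the second it is at most $e^{-0.21\mu h}$. There are at most $2^h$ sets. So, with probability tending to one, no closed set has size in $[0.4h,0.7h]$.

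For $v\in R$, let $H(v)$ be the set of hidden neurons that reach $v$ through hidden neurons. It is closed, and it is empty exactly when $v$ is an anchor. Explore it by revealing the parents of $v$ and of each hidden neuron found. If $|H(v)|=s$, the exploration makes $(s+1)d$ draws, of which exactly $s$ find a new hidden neuron.

Suppose $1\le s\le\log^2N$. Each draw fails to find one with conditional probability at most $p=(n+\log^2N)/(N-d)$, and $p^d=(1+o(1))\alpha$. Thus
$$\mathbb P(|H(v)|=s)\le\binom{(s+1)d}{s}p^{d+s(d-1)}\le2\alpha\big(2ed(2\alpha)^{2/3}\big)^s.$$
Summing over these $s$ and over $v$ gives $O(\lambda d\alpha^{2/3})=o(1)$.

Suppose $\log^2N<s<0.4h$. Each draw succeeds with conditional probability at least $0.6h/N$. The corresponding binomial mean is at least $1.5s$, so Chernoff's bound gives $\mathbb P(|H(v)|=s)\le e^{-s/12}$. These terms also sum to $o(1)$.

Consequently, with probability tending to one, $|H(v)|>0.7h$ for all $v\in R\setminus A$. The intersection of two closed sets larger than $0.7h$ is closed and larger than $0.4h$, hence larger than $0.7h$. By induction, all these sets $H(v)$ have a common element $z$. ∎

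### A.4 Proof of Theorem 2.2

**Part (a).** By symmetry we may take $R$ to be a uniform $n$-subset independent of $G$. Fix $u\ne v$ in $V$, condition on $u\notin\mathrm{pa}(v)$, and perform the exploration of Lemma 4.1.

Given the exploration and $R$, the members of $U\cap R$ are anchors independently, each with probability $\alpha$. Given the exploration alone, $|U\cap R|$ is hypergeometric. The mean of a convex function of a hypergeometric variable is at most its mean under the corresponding binomial law [22, Theorem 4]. Hence the conditional probability that $U$ contains no anchor is
$$\mathbb E(1-\alpha)^{|U\cap R|}\le(1-\alpha n/N)^{|U|}\le e^{-\lambda|U|/N}.$$
When $|U|\ge N/(1200d^2)$, this is at most $N^{-3}$.

Take a union bound over pairs. With probability tending to one, every non-edge $(u,v)$ has an anchor $w$ with $\mathrm{dist}(w,u)=\ell$ and $\mathrm{dist}(w,v)\ge\ell+2$. Since $\ell+1\le L$, we have $D(w,v)\ge D(w,u)+2$, and step 3 rejects the pair. True edges are never rejected. This event depends only on $G$ and $R$, so the conclusion holds for all faithful models at once.

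**Part (b).** We may assume $\lambda\le\log N$, since otherwise the bound is trivial. Group the densely confounded networks on $V$ by anchor table, and apply Theorem 2.1 to each group. Give the other networks arbitrary faithful models.

Those other networks have probability $o(1)$ by Lemma 4.3. Since $\mathbb E|E_R|^2\le m^2+m\le2m^2$, Cauchy–Schwarz shows that they contribute $o(m)$. It is therefore enough to treat an estimator $\hat E(\mathcal T)$ that depends only on the table. For a randomised estimator, condition on its randomness.

Fix $v\in R$. Let $\mathcal G_v$ denote all parent sets except $\mathrm{pa}(v)$. It determines $A_v=A\setminus\{v\}$, and also the distance $\mathrm{dist}_0$ in the network with the edges into $v$ removed. Put $\Delta_v=(\mathrm{dist}(w,v))_{w\in A_v}$. We have
$$\mathrm{dist}(w,x)=\min\{\mathrm{dist}_0(w,x),\ \mathrm{dist}(w,v)+\mathrm{dist}_0(v,x)\}.$$
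Thus, when $v$ is not an anchor, the whole table is a function of $(\mathcal G_v,\Delta_v)$.

Let $k=(\log N)/25$. Call $v$ *ordinary* if it is not an anchor, $|A_v|\le k$, and $\sum_{w\in A_v}c(\mathrm{dist}(w,v))\le k$. We split the true edges into three classes according to their target.

*Targets that are not ordinary.* Fix $u\in R\setminus\{v\}$ and condition on $u\in\mathrm{pa}(v)$. Then $v$ is an anchor with probability $\prod_{i=2}^d\frac{n-i}{N-i}\le\alpha^{2/3}=o(1)$, and $\mathbb E|A_v|\le\lambda$.

For $w\in R\setminus\{v\}$, being an anchor depends only on $\mathrm{pa}(w)$, whereas $\mathrm{dist}(w,v)$ does not depend on $\mathrm{pa}(w)$. The two are therefore independent. By symmetry, the conditioning does not change the expectation in Lemma 4.2, and all $w\notin\{u,v\}$ contribute equally to it. Each contributes at most $21N/(N-2)\le22$. Hence
$$\mathbb E\Big[\sum_{w\in A_v}c(\mathrm{dist}(w,v))\ \Big|\ u\in\mathrm{pa}(v)\Big]\le22\lambda+\alpha\ell.$$
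By Markov's inequality, $v$ fails to be ordinary with conditional probability at most $23\lambda/k+o(1)$. The expected number of edges in this class is at most $(575\lambda/\log N+o(1))m$.

*Targets for which $\hat E$ lists more than $N^{1/3}$ parents.* There are at most $mN^{-1/12}$ of these. They receive at most $dmN^{-1/12}=o(m)$ true edges.

*The remaining targets.* The sum of $2^{-c(j)}$ over $j\in\{0,1,\dots,\infty\}$ is at most $4$. Given $\mathcal G_v$, the number of values of $\Delta_v$ compatible with $v$ being ordinary is therefore at most $2^k4^k\le N^{1/10}$.

For each such value, take the list of parents that $\hat E$ proposes for $v$, provided it has at most $N^{1/3}$ entries. The union of these lists has at most $N^{13/30}$ elements. It is determined by $\mathcal G_v$, so it is independent of $\mathrm{pa}(v)$, and it contains on average at most $dN^{13/30}/(N-1)$ true parents. Summing over $v$ bounds the expected number of edges found in this class by
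$$\frac{mN^{13/30}}{n-1}=o(m).$$
Adding the three classes proves (b).

**Part (c).** With probability tending to one, the network is densely confounded by Lemma 4.3, and $|A|=o(n)$ by Markov's inequality. Let $u,v\in R\setminus A$ be distinct. A sufficiently early copy of $z$ reaches both $(u,t-1)$ and $(v,t)$ through hidden nodes. These two nodes are thus joined by a path with no collider and with only hidden interior nodes. No recorded set blocks this path, so under faithfulness CITS never deletes $u\to v$. ∎

### A.5 Proof of Theorem 2.3

Constants here depend only on $d$ and $\Theta$. Write $\|\theta\|=\max_v\sum_I|\theta_{v,I}|$. By compactness, $\|\theta\|\le\rho$ on $\Theta^N$ for some $\rho\in[\frac12,1)$. Also, raising one input raises a firing probability by at least some $\kappa\in(0,1)$. For real $\theta$ with $\|\theta\|<1$, all transitions have positive probability, so the stationary law is unique. Put $L=\lceil\log_dN\rceil$.

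For $w\in R$, a $d$-set $S\subseteq R\setminus\{w\}$ and a recorded variable $Y$, define
$$Z=\prod_{u\in S\cup\{w\}}\frac{1+X_{u,t-1}}2,\qquad\phi(w,S,Y)=\mathbb E[Z]\,\mathbb E[ZX_{w,t}Y]-\mathbb E[ZX_{w,t}]\,\mathbb E[ZY].$$
Thus $\phi=\mathbb P(Z=1)^2\operatorname{Cov}(X_{w,t},Y\mid Z=1)$. Let $\hat\phi$ be the same expression with time averages in place of expectations. With a threshold $\gamma$ chosen below, the algorithm is as follows.

1. Declare $w$ an anchor with parents $S$ if $|\hat\phi|\le\gamma$ for $Y=X_{w,t-2}$ and for all $Y=X_{u,t-1}$, $u\in R$.
2. For each declared anchor, let $D(w,v)$ be the first $k\in\{0,\dots,L\}$ with $|\hat\phi(w,S,X_{v,t+k})|>\gamma$, or $L+1$ if there is none.
3. Apply step 3 of Algorithm 1.

*An expansion.* For a finite set $B$ of nodes, let $\chi_B$ be the product of their variables. In $\mathbb E\chi_B$, replace a latest factor by its conditional mean (2), and cancel squares. Repeat this in every nonconstant term. After $j$ rounds, the absolute coefficients sum to at most $1$, and those of the nonconstant terms sum to at most $\|\theta\|^j$.

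It follows that $\mathbb E\chi_B$ extends holomorphically to complex $\theta$ with $\|\theta\|<1$, with modulus at most $1$. Hence $\phi$ extends too, with modulus at most $2$.

If $B$ lies at times $\ge s+j$, the same $j$ rounds show that $\mathbb E[\chi_B\mid X_{V,\le s}]$ is within $\rho^j$ of a constant. So each time average used by the algorithm has variance $O(L/T)$ in a recording of length $T$.

*Incorrect pairs $(w,S)$ are detectable.* Condition on $G$. If $S=\mathrm{pa}(w)$, all population statistics in step 1 vanish. Otherwise choose $x\in\mathrm{pa}(w)\setminus S$, and define a parameter $\theta^*$ as follows, with all unmentioned coefficients zero.

- If $x$ is recorded, put $\theta^*_{w,\{x\}}=\frac12$ and take $Y=X_{x,t-1}$. The conditional covariance is $\frac12$.
- If $x$ is hidden, put $\theta^*_{w,\{x\}}=\theta^*_{x,\{x\}}=\frac12$ and take $Y=X_{w,t-2}$. The process $X_w$ is sign-symmetric and independent of $X_S$, with autocovariances $\frac18$ and $\frac1{16}$ at lags one and two. The conditional covariance is $\frac1{16}-\frac1{64}=\frac3{64}$.

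In both cases $\phi(\theta^*)\ge\frac3{64}4^{-d-1}$.

We use a standard consequence of Cartan's estimate [23, Lecture 11]. If $g$ is holomorphic and bounded by $2$ on the $\delta$-neighbourhood of $[0,1]$, and $\max_{[0,1]}|g|\ge c_0>0$, then
$$\mathrm{Leb}\{s\in[0,1]:|g(s)|\le\varepsilon\}\le C\varepsilon^a,\tag{4}$$
where $C,a>0$ depend only on $\delta$ and $c_0$. The restriction of $\phi$ to any real segment in $\{\|\theta\|\le\rho\}$ is holomorphic and bounded by $2$ on such a neighbourhood, with $\delta=(1-\rho)/2$.

Fix an interior point $\theta_0$ of $\Theta$, and apply (4) to the segment from $(\theta_0,\dots,\theta_0)$ to $\theta^*$. A fixed initial fraction of this segment lies in $\Theta^N$. So there is $\theta^1\in\Theta^N$ with $|\phi(\theta^1)|\ge c_1$, for a constant $c_1>0$.

A uniform point of $\Theta^N$ can be written as $\theta^1+s(\zeta-\theta^1)$. Here $\zeta$ lies on the boundary, and $s$ is independent of $\zeta$ with density $qs^{q-1}\le q$ on $[0,1]$, where $q=2^{d+1}N$. Applying (4) on each ray gives constants $C',a'>0$ with
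$$\mathbb P(|\phi|\le\varepsilon)\le C'N\varepsilon^{a'}.$$
There are at most $N^{d+1}$ pairs $(w,S)$. With probability tending to one, every incorrect pair therefore has a step 1 statistic of modulus at least $N^{-(d+3)/a'}$.

*Distances are detectable.* Let $w$ be an anchor and $S=\mathrm{pa}(w)$. If $k<\mathrm{dist}(w,v)$, then $\phi(w,S,X_{v,t+k})=0$, as in Appendix A.1.

Suppose $k\ge\mathrm{dist}(w,v)$. Given $Z=1$, the variable $X_{w,t}$ is independent of the past and of the other noises. Couple the evolutions with $X_{w,t}=1$ and $X_{w,t}=-1$ using the same past and the same uniform noises. By monotonicity they remain ordered. A disagreement crosses each edge of a fixed directed path from $(w,t)$ to $(v,t+k)$ with conditional probability at least $\kappa$. The two means of $X_{v,t+k}$ therefore differ by at least $2\kappa^k$.

All firing probabilities lie in $[\frac{1-\rho}2,\frac{1+\rho}2]$. Hence, for $k\le L$, we get $\phi\ge c_2\kappa^L\ge N^{-O(1)}$.

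*Conclusion.* Choose $\gamma=N^{-K_0}$, with $K_0$ a constant large enough that both lower bounds exceed $2\gamma$. The algorithm uses polynomially many time averages. For $T=N^K$ with $K$ a large enough constant, Chebyshev's inequality and a union bound give $|\hat\phi-\phi|<\gamma$ for all statistics, with probability tending to one.

On these events, steps 1 and 2 return the true anchors and truncated distances. Step 3 then returns $E_R$, with probability tending to one, by the proof of Theorem 2.2(a). Since $d$ is fixed, the running time is polynomial in $N$. ∎
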